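\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mem}{\mathrm{mem}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Hloc}{\mathcal{H}_{\mathrm{loc}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kap}{\kappa}

\begin{document}

\title{\Large\bf One Coin Is Enough:\\
Short Proofs of the Extraction Boundary and the Memorization Separations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Che, Xu, and Yuan determined how much extraction and counterfactual
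memorization $f$-differential privacy permits, and showed that neither
quantity controls the other. We give simpler, self-contained proofs of
their three theorems at full strength. In each construction, the secret
affects the release only through the bias of one coin. For the extraction
boundary $1-f(\kap)$, privacy of the extremal mechanism then follows from
four points lying in a convex set, and no likelihood ratio or trade-off
curve has to be computed. For the separation, the coin always lands heads:
we draw $L$ random token sets and condition them to contain the secret.
This replaces an exponentially large random tree and its posterior analysis
by one inequality. The coin also attains the memorization cap $\eta(f)$.
As a by-product we obtain the exact worst-case extraction rate for every
fixed finite prior, which Che, Xu, and Yuan left open.
\end{abstract}

\section{Introduction}\label{sec:intro}

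An auditor who must decide whether a language model has retained a document
has two standard measurements. One is to prompt the model and try to recover
the text \cite{carlini21}. The other is to ask how much training on the
document improved its score \cite{feldman-zhang,zhang-cf}. Differential
privacy (DP) \cite{dmns} limits both. To interpret either measurement, the
auditor needs to know the exact limit, and whether one measurement can stand
in for the other.

Che, Xu, and Yuan \cite{cxy} answered these questions in three theorems.
Their extraction boundary says that under $f$-DP, a secret guessable with
probability $\kap$ can be extracted with probability at most $1-f(\kap)$,
and that this is attained at every rational $\kap\in(0,1)$. Their separation
theorem says that extraction and loss-based memorization are incomparable.
Their calibration theorem gives the exact cap on memorization. The upper
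bounds are short. Most of the work lies in the witnesses, whose analysis
uses the Neyman--Pearson lemma, a segment-by-segment comparison of trade-off
curves, and a likelihood computation on a random tree.

This paper removes those steps (Table~\ref{tab:compare}). We regard the
boundary and the separation as the main results of \cite{cxy}. We prove the
calibration theorem as well, and keep the numbering of all three. The method
is to take the law of the model trained without the secret, choose one
event, and change only the probability of that event.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{One construction} (Section~\ref{sec:prelim},
Lemma~\ref{lem:coin}): every witness tosses a coin and then samples from one
of two laws. Its privacy is decided by the two biases of the coin.
\item \textbf{Calibration} (Section~\ref{sec:t1}, Theorem~\ref{thm:t1}): a
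two-point law attains the cap. The constant for $k$ copies follows from a
recursion from $k$ to $k-2$ (Lemma~\ref{lem:copies}).
\item \textbf{The extraction boundary} (Section~\ref{sec:t2},
Theorem~\ref{thm:t2}): the subset-release mechanism of \cite{cxy} is a coin
with biases $\kap$ and $1-f(\kap)$, which proves the converse. Letting the
biases depend on the secret settles the fixed-prior problem
(Proposition~\ref{prop:prior}).
\item \textbf{Separations} (Section~\ref{sec:t3}, Theorem~\ref{thm:t3}):
conditioning on an event of probability $(k/v)^L$ multiplies probabilities
by at most $(v/k)^L$, which proves unextractability.
\end{itemize}

Section~\ref{sec:rw} says which ingredients are borrowed.
Appendices~\ref{app:a}--\ref{app:d} contain complete proofs, and they do
not assume any result from the works we cite.

\section{Related Work}\label{sec:rw}

\paragraph{Privacy as a region of the plane.}
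The description of DP by the error pairs of tests is due to Wasserman and
Zhou \cite{wz10} and Kairouz, Oh, and Viswanath \cite{kov}. Dong, Roth, and
Su \cite{drs} extended it to $f$-DP. Convexity of the region and closure
under post-processing are standard in this line, and
Lemmas~\ref{lem:region} and~\ref{lem:coin} are elementary cases of them.
Our observation is that these cases suffice for the tightness results of
\cite{cxy}.

\paragraph{Bounds on reconstruction and extraction.}
Balle, Cherubin, and Hayes \cite{bch22} bounded reconstruction in terms of a
prior baseline. The bound $1-f(\kap)$ was developed in
\cite{hayes-rero,kaissis,kulynych} and rederived in \cite{ipb}. Our proof of
Theorem~\ref{thm:t2}(i) is the averaging argument of
\cite[Lemma~3.1]{kulynych}, also used in \cite{cxy}. Swanberg et
al.\ \cite{swanberg} give sharper bounds under replace-one neighbors, tight
under pure DP for randomized response on nearly uniform priors. The closest
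work is \cite{cxy}, which contains the only earlier proofs we know of
Theorem~\ref{thm:t2}(ii) for general $f$ and of Theorem~\ref{thm:t3}(i).
From it we take the statements, the subset-release mechanism with its rule
of reacting to exactly one record, the idea of hiding a token among decoys,
and the trigger construction.

\paragraph{Total variation and group privacy.}
The parameter $\eta(f)$ appears in \cite{kaissis-mech}, and the resulting
bound on memorization in \cite{kulynych}. Its expression through the fixed
point of $f$ is known; see Awan and Ramasethu \cite[Lemma~2]{awan}. Using
canonical noise distributions, they also obtain a parity-dependent formula
for shifts of additive noise \cite[Theorem~5 and Lemma~10]{awan}, whose
pure-DP case is the constant of Lemma~\ref{lem:copies}. The geometric
mechanism is from \cite{grs}.

\paragraph{Planting and sampling.}
Viewing a planted model as a null model conditioned on a solution is a
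familiar device for random constraint satisfaction problems; see, for
example, \cite{quiet}. We apply it in Theorem~\ref{thm:t3}(i).
Proposition~\ref{prop:prior} uses Madow's systematic sampling \cite{madow}.

\begin{table}[t]
\centering\small
\caption{The proofs compared. The steps in the last row were already short,
and we include them for completeness.}\label{tab:compare}
\begin{tabular}{@{}p{0.25\textwidth}p{0.43\textwidth}p{0.24\textwidth}@{}}
\toprule
Step & Che, Xu, and Yuan \cite{cxy} & This paper\\
\midrule
Thm.~\ref{thm:t2}(ii) & likelihood ratios, two Neyman--Pearson curves, four
segments compared with $f$ & one convex combination\\[2pt]
Thm.~\ref{thm:t3}(i) & a random set at every node of a $v$-ary tree, its
likelihood, Bayes' rule, a white-box reduction & $L$ sets, one
conditioning\\[2pt]
Thm.~\ref{thm:t1}, constants & three separate maximizations & one fixed
point\\[2pt]
Thm.~\ref{thm:t1}, tightness & a pair of laws realizing all of $f$, and its
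Neyman--Pearson test & a two-point law\\[2pt]
$k$ copies & slope analysis of a $k$-fold iterate & recursion $k\to k-2$\\[2pt]
Thm.~\ref{thm:t2}(i), (iii); \ref{thm:t3}(ii) & averaging, density of the
rationals, a trigger & the same\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and the One-Coin Construction}\label{sec:prelim}

\subsection{Notation and definitions}

\paragraph{Notation.}
Documents are strings over a vocabulary $V$ of size $v\ge2$, and datasets are
multisets of documents. A model $\theta$ assigns a next-token law
$p_\theta(\cdot\mid y)$ to each prefix $y$. A training algorithm maps a
dataset $S$ to a law $A(S)$ on models. A \emph{test} is a measurable map
$\phi$ from models to $[0,1]$, and $P\phi$ is its mean under a law $P$.

As in \cite{cxy}, the trade-off function $f:[0,1]\to[0,1]$ is convex,
continuous and nonincreasing, satisfies $f(\alpha)\le1-\alpha$, and is
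symmetric: $f(u)=\inf\{\alpha:f(\alpha)\le u\}$. Put
\[
g=1-f,\qquad \eta(f)=\sup_\alpha\big(g(\alpha)-\alpha\big),\qquad
R=\big\{(\alpha,\beta)\in[0,1]^2:\ \beta\le g(\alpha),\ \alpha\le g(\beta)\big\}.
\]
Call two laws $Q,P$ \emph{$f$-close} if $(Q\phi,P\phi)\in R$ for every test
$\phi$. This says that a test with type-I error $\alpha$ has type-II error at
least $f(\alpha)$, whichever law is the null. Thus $A$ is $f$-DP exactly when
its laws on neighboring datasets are $f$-close. For $\eps>0$, the curves
$f_\eps$, $f_{\eps,\delta}$ and $G_\mu$ of pure, approximate and Gaussian DP
have $g(\alpha)$ equal, respectively, to
\begin{equation}\label{eq:curves}
\min\{e^\eps\alpha,\,1-e^{-\eps}(1-\alpha)\},\quad
\min\{1,\,\delta+e^\eps\alpha,\,1-e^{-\eps}(1-\delta-\alpha)\},\quad
\Phi(\Phi^{-1}(\alpha)+\mu),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{lemma}[the privacy region]\label{lem:region}
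The set $R$ is closed and convex, and it contains the diagonal and the graph
of $g$. If $(\alpha,\beta)\in R$, then $(1-\alpha,1-\beta)\in R$.
\end{lemma}

The next three notions are those of \cite{cxy}. Throughout,
$S_-\sim\D^{n-1}$ is the rest of the corpus.

\begin{definition}[counterfactual memorization]
For a score $h(\theta,x)\in[0,1]$ and a target document $x$,
\[
\mem_h=\E\big[A(S_-\cup\{x\})\,h(\cdot,x)-A(S_-\cup\{x'\})\,h(\cdot,x)\big],
\]
where $x'\sim\D$ is independent of $S_-$.
\end{definition}

\begin{definition}[extraction]
A secret $z\sim\pi$, independent of $S_-$, follows a public prefix $c$, and
the model is drawn from $A(S_-\cup\{(c,z)\})$. A protocol with budget $m$
queries the model's conditionals adaptively, without being told $z$, and
returns a list $\Lambda$ of at most $m$ strings. Its success rate is
$\Ext=\Pr[z\in\Lambda]$. The baseline is
$\kap_\pi(m)=\sup_{|\Lambda|\le m}\pi(\Lambda)$. It is at most
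$m2^{-H_\infty(\pi)}$, where $H_\infty(\pi)=-\log_2\max_z\pi(z)$.
\end{definition}

\begin{definition}[local scores]
A score belongs to $\Hloc$ if $h(\theta,x)$ is determined by $x$ and the
laws $p_\theta(\cdot\mid y)$ at the prefixes $y$ of $x$.
\end{definition}

\subsection{The adversary and the trainer}\label{sec:rule}

\paragraph{The adversary.}
For a fixed string $z$, let $\phi_z(\theta)$ be the probability that the
protocol lists $z$ when run on $\theta$. Since lists have at most $m$
entries,
\begin{equation}\label{eq:list}
\sum_z\phi_z(\theta)\le m
\qquad\text{and}\qquad
\sum_z\pi(z)\phi_z(\theta)\le\kap_\pi(m)
\qquad\text{for every }\theta.
\end{equation}
Our upper bounds use nothing else about the protocol, so they also cover
white-box access.

\paragraph{The trainer.}
Fix a nonempty prefix $c$, a finite set $\Z$ of suffixes, and laws $Q$ and
$(P_z)_{z\in\Z}$. The \emph{planting rule} samples from $P_z$ if the dataset
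has exactly one document with prefix $c$ and that document is $(c,z)$ with
$z\in\Z$. On all other datasets it samples from $Q$. We use it with a $\D$
that gives no mass to documents with prefix $c$. The release then has law
$P_z$ with the target $(c,z)$ and law $Q$ without it.

If each $P_z$ is $f$-close to $Q$, the rule is $f$-DP under add/remove
neighbors on all datasets. Indeed, two neighbors either have the same
prefix-$c$ documents, and so the same law, or have different numbers of
them, in which case one of the two laws is $Q$. When $|\Z|=1$ only two laws
occur, so the rule is also $f$-DP under replace-one neighbors.

Some of our laws are on subsets of $\Z$. We identify a subset with a model
that stores its index in one next-token probability, so that one query
recovers it.

\begin{lemma}[one coin]\label{lem:coin}
Given laws $W_0,W_1$, write $W_\beta=\beta W_1+(1-\beta)W_0$. If
$(\alpha,\beta)\in R$, then $W_\alpha$ and $W_\beta$ are $f$-close. In
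particular, $W_\alpha$ and $W_{g(\alpha)}$ are $f$-close for every
$\alpha\in[0,1]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:a}.

\section{Calibration: The Cap on Memorization}\label{sec:t1}

The first theorem measures how far $R$ extends from the diagonal.

\begin{theorem}[{\cite[Theorem~4.1]{cxy}}]\label{thm:t1}
Under replace-one $f$-DP, every score with values in $[0,1]$ satisfies
$|\mem_h|\le\eta(f)$, whatever $\D$, $n$ and the target. The constants are
\[
\eta(f_\eps)=\tanh(\eps/2),\qquad
\eta(f_{\eps,\delta})=\delta+(1-\delta)\tanh(\eps/2),\qquad
\eta(G_\mu)=2\Phi(\mu/2)-1.
\]
For each $f$, some $f$-DP algorithm attains the bound with a score in
$\Hloc$. If $\eta(f)>0$, log-loss admits no finite bound in terms of $f$,
and log-loss truncated at $M$ has the exact bound $M\eta(f)$.
\end{theorem}

The proof (Appendix~\ref{app:b}) uses the symmetries of $R$ to locate an
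extremal point at the fixed point of $f$, and tosses the corresponding coin.
The duplication constant has an equally short proof, which removes one step
from each end of a chain of datasets.

\begin{lemma}[{$k$ copies; \cite[Lemma~4.4]{cxy}}]\label{lem:copies}
Under pure $\eps$-DP, the largest change in the mean of a $[0,1]$-valued
score over $k$ replace-one steps is
\[
\eta_k^*=\max_\alpha\big(g^{\circ k}(\alpha)-\alpha\big)
=1-\frac{2}{e^{\lfloor k/2\rfloor\eps}+e^{\lceil k/2\rceil\eps}}.
\]
Adding geometric noise to the number of copies of the target attains this
value with a local score. For $k\ge2$ it is strictly less than
$\tanh(k\eps/2)$.
\end{lemma}

\section{The Extraction Boundary}\label{sec:t2}

\subsection{The bound and the mechanism that attains it}

Let $1\le m<N=|\Z|$ and $\kap=m/N$. Let $U$ be uniform on the $m$-subsets of
$\Z$, and $U_{\ni z}$ uniform on those that contain $z$. The
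\emph{subset-release mechanism} of \cite{cxy} is the planting rule with
\[
Q=U,\qquad P_z=a\,U_{\ni z}+(1-a)\,U,\qquad
a=\frac{g(\kap)-\kap}{1-\kap}\in[0,1].
\]
Given a risk level $\tau$, call a pair $(\pi,m)$ \emph{safe} if
$\Ext\le\tau$ for every $f$-DP algorithm, every corpus distribution and
every protocol with budget $m$.

\begin{theorem}[{\cite[Theorem~5.1]{cxy}}]\label{thm:t2}
Let neighbors be add/remove.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*,itemsep=2pt]
\item Every $f$-DP algorithm and every protocol with budget $m$ satisfy
$\Ext\le1-f(\kap)$, where $\kap=\kap_\pi(m)$. For the three standard
guarantees this is \eqref{eq:curves} at $\alpha=\kap$, which is at most
$e^\eps\kap$ under pure DP and at most $\delta+e^\eps\kap$ under
approximate DP.
\item For all $1\le m<N$, the subset-release mechanism is $f$-DP on all
datasets. Under the uniform prior, whose baseline is $m/N$, some protocol
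with budget $m$ has $\Ext=1-f(m/N)$.
\item Let $\tau\in(0,1)$ with $\tau\ge1-f(0)$, and put
$\alpha^*=\sup\{\alpha:1-f(\alpha)\le\tau\}$. All pairs with
$\kap_\pi(m)\le\kap_0$ are safe if and only if $\kap_0\le\alpha^*$. If
instead $\tau<1-f(0)$, no $\kap_0>0$ has this property. Under pure DP,
\[
\alpha^*=\begin{cases}
e^{-\eps}\tau,&\tau\le e^\eps/(e^\eps+1),\\
1-e^\eps(1-\tau),&\text{otherwise},
\end{cases}
\]
and every pair with $H_\infty(\pi)\ge H^*:=\eps\log_2e+\log_2(m/\tau)$ is
safe. For uniform $\pi$, safety is equivalent to
$H_\infty(\pi)\ge\log_2(m/\alpha^*)$. This threshold equals $H^*$ in the
first regime, while in the second a uniform prior can be safe below $H^*$.
A non-uniform prior can satisfy $\kap_\pi(m)\le\alpha^*$ below $H^*$ in
either regime, with $m2^{-H_\infty}/\kap_\pi(m)$ arbitrarily close to $m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:c}. For (ii), both $Q$ and $P_z$ can be
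sampled by first deciding whether the set contains $z$ and then completing
it uniformly. The decision is a coin with bias $\kap$ under $Q$ and
$g(\kap)$ under $P_z$, so Lemma~\ref{lem:coin} applies.

\subsection{A fixed non-uniform prior}

The statement in \cite{cxy} ends by asking whether
$\kap_\pi(m)\le\alpha^*$ is necessary for an individual non-uniform prior.
Lemma~\ref{lem:coin} allows a different bias for each secret, and this
answers the question. None of the three theorems depends on the following
result.

\begin{proposition}\label{prop:prior}
For a prior $\pi$ on a finite set $\Z$, the largest value of $\Ext$ at
budget $m$ under add/remove $f$-DP is
\[
\max\Big\{\sum_z\pi(z)\,g(\alpha_z):\ \alpha_z\in[0,1],\
\sum_z\alpha_z\le m\Big\}.
\]
Under pure DP, for every $\tau\in(0,1)$ there is a safe pair with
$\kap_\pi(m)>\alpha^*$.
\end{proposition}

\section{Separations for Local Scores}\label{sec:t3}

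Let the secret be uniform on $V^L$. The teacher-forcing score and the
normalized log-score of the target $(c,z)$, both local, are
\[
h_{\mathrm{tf}}=\frac1L\sum_{t=1}^Lp_\theta(z_t\mid c\,z_{<t}),\qquad
h_{\log}=\max\Big\{0,\ 1+\frac{1}{2L\log v}\sum_{t=1}^L
\log p_\theta(z_t\mid c\,z_{<t})\Big\}.
\]
To \emph{smooth} a model is to mix each conditional with the uniform law on
$V$, giving the latter weight $1/v$.

\begin{theorem}[{\cite[Theorem~6.1]{cxy}}]\label{thm:t3}
Let $L\ge1$.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*,itemsep=2pt]
\item For all $2\le k<v$, some training algorithm has
$\mem_{h_{\mathrm{tf}}}=\frac1k-\frac1v$ at every target $(c,z)$, while every
adaptive white-box protocol with budget $m$ has $\Ext\le mk^{-L}$. After
smoothing, the extraction bound still holds, and $\mem_{h_{\log}}\to1$ as
$v\to\infty$ with $k$ fixed.
\item Some training algorithm has $\mem_h=0$ for all $h\in\Hloc$ and all
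targets $(c,z)$, while one guess achieves $\Ext=1$ against the baseline
$v^{-L}$.
\item On $\Hloc$, therefore, a small value of either measure does not force
a small value of the other. The ratio of memorization to extraction in (i)
grows exponentially with $L$, and the gap in (ii) is the largest possible.
\end{enumerate}
\end{theorem}

For (i), the model draws its $t$-th token from a random $k$-set $C_t$,
whatever the earlier tokens were. Training on the secret conditions these
$L$ sets on the event that $z_t\in C_t$ for all $t$. Part (ii) is the
trigger construction of \cite{cxy}. The proofs are in Appendix~\ref{app:d}.

\begin{remark}[size of the witness]
The tree in \cite{cxy} has $1+v+\dots+v^{L-1}$ independent sets, and the
compact version suggested there relies on a pseudorandom function. The model
here is described by $L$ sets, and its guarantee holds against unbounded
adversaries. Our proof also applies to the original tree
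(Remark~\ref{rem:tree}).
\end{remark}

\section{Discussion and Conclusion}

Two limitations remain. Like the witnesses in \cite{cxy}, ours are designed
by hand, so they do not show what ordinary training produces. Also, the
converse in Theorem~\ref{thm:t2} and the formula in
Proposition~\ref{prop:prior} are for add/remove neighbors. Under replacement
the laws of two different secrets must be close to each other, and
Lemma~\ref{lem:coin} does not provide that. We do not address the axiomatic
conjecture or the experiments of \cite{cxy}.

The witnesses for the three theorems differ mainly in the biases of their
coins. These are $(\alpha_f,1-\alpha_f)$ for the memorization cap, where
$f(\alpha_f)=\alpha_f$; $(\kap,1-f(\kap))$ for the extraction boundary;
$((k/v)^L,1)$ for memorization without extraction; and $(0,1)$ for the
trigger.

\section*{Ethical Considerations}

This work is mathematical and uses no personal data or deployed system. The
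trigger construction evades loss-based audits, but it is already public in
\cite{cxy}, and we do not strengthen it.

\appendix

\section{Proofs of the Two Lemmas}\label{app:a}

\begin{proof}[Proof of Lemma~\ref{lem:region}]
The function $g$ is continuous and concave, so $R$ is closed and convex.
Since $\alpha\le g(\alpha)\le g(g(\alpha))$, it contains $(\alpha,\alpha)$
and $(\alpha,g(\alpha))$. The inequality $\beta\le g(\alpha)$ says
$f(\alpha)\le1-\beta$. By symmetry of $f$ this gives $f(1-\beta)\le\alpha$,
that is, $1-\alpha\le g(1-\beta)$. Exchanging $\alpha$ and $\beta$ gives the
other inequality needed for $(1-\alpha,1-\beta)\in R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
For a test $\phi$, put $s=W_1\phi$ and $t=W_0\phi$. Then
\[
(W_\alpha\phi,\,W_\beta\phi)=s\,(\alpha,\beta)+t\,(1-\alpha,1-\beta).
\]
As $s,t\in[0,1]$, this point lies in the parallelogram with vertices
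$(0,0)$, $(\alpha,\beta)$, $(1,1)$ and $(1-\alpha,1-\beta)$. By
Lemma~\ref{lem:region}, all four belong to the convex set $R$.
\end{proof}

\section{Proofs for Theorem~\ref{thm:t1} and Lemma~\ref{lem:copies}}
\label{app:b}

Fix a token $\mathtt1$ and the target $x=(c,\mathtt1)$ for the constructions
below. For $s\in[0,1]$, let $\theta_s$ be a model with
$p_{\theta_s}(\mathtt1\mid c)=s$.

\begin{proof}[Proof of Theorem~\ref{thm:t1}]
\emph{The bound.} The continuous function $f(\alpha)-\alpha$ decreases
strictly from $f(0)\ge0$ to $-1$, so it has a unique zero $\alpha_f$. Let
$(\alpha,\beta)\in R$ and $d=\beta-\alpha$. By its definition $R$ is
invariant under swapping coordinates, so by Lemma~\ref{lem:region} it
contains $(1-\beta,1-\alpha)$, and hence the midpoint
$(\frac{1-d}2,\frac{1+d}2)$. Thus $f(\frac{1-d}2)\le\frac{1-d}2$, which
gives $\frac{1-d}2\ge\alpha_f$. Therefore $|\beta-\alpha|\le1-2\alpha_f$ on
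$R$, with equality at $(\alpha_f,g(\alpha_f))$. Since $R$ contains the graph
of $g$, we get $\eta(f)=1-2\alpha_f$. Finally, $\mem_h$ is an average of
differences $\beta-\alpha$ over points of $R$, so $|\mem_h|\le\eta(f)$.

\emph{The constants.} Substitution in \eqref{eq:curves} shows that
$g(\alpha)=1-\alpha$ at $\alpha=(1-\delta)/(1+e^\eps)$ for
$f_{\eps,\delta}$, including $\delta=0$, and at $\alpha=\Phi(-\mu/2)$ for
$G_\mu$. The stated constants are the resulting values of $1-2\alpha_f$.

\emph{Tightness.} Let $W_1,W_0$ be the point masses at $\theta_1,\theta_s$.
Use the planting rule with $\Z=\{\mathtt1\}$, $Q=W_{\alpha_f}$ and
$P_{\mathtt1}=W_{1-\alpha_f}$. It is $f$-DP by Lemma~\ref{lem:coin}, and
every real-valued score has
\[
\mem_h=\eta(f)\,\big(h(\theta_1,x)-h(\theta_s,x)\big).
\]
The local score $p_\theta(\mathtt1\mid c)$ with $s=0$ gives $\eta(f)$.
Log-loss gives $|\mem_h|=\eta(f)\log(1/s)$, which is unbounded as
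$s\downarrow0$ if $\eta(f)>0$. Log-loss truncated at $M$ gives $M\eta(f)$
at $s=e^{-M}$, and the bound applied to $h/M$ shows that this is optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
Put $r=e^{-\eps}$, $j=\lfloor k/2\rfloor$ and $j'=\lceil k/2\rceil$. Call
$b_0,\dots,b_k$ a \emph{chain} if each $(b_i,b_{i+1})$ lies in $R$. The means
of a score along $k$ replace-one steps form a chain, and so does every orbit
$b_i=g^{\circ i}(\alpha)$. By \eqref{eq:curves}, a chain has $b_0\ge rb_1$
and $1-b_k\ge r(1-b_{k-1})$. For $k\ge2$, adding these gives
\[
1-(b_k-b_0)\ \ge\ r\,\big(1-(b_{k-1}-b_1)\big).
\]
After $j$ applications the remaining chain has no steps or one step, and its
gap is $0$ or at most $\eta(f_\eps)=1-2/(1+e^\eps)$, respectively. In both
cases
\begin{equation}\label{eq:chain}
1-(b_k-b_0)\ \ge\ \frac{2}{e^{j\eps}+e^{j'\eps}}
=\frac{r^{j'}+r^{j+1}}{1+r}.
\end{equation}

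Let $G$ be an integer with $\Pr[G=i]\propto r^{|i|}$, so that
$\Pr[G\ge i]=\Pr[G\le-i]=r^i/(1+r)$ for $i\ge0$. Adding $G$ to the number of
copies of $x$ is $\eps$-DP, because a unit shift changes each probability by
a factor of at most $e^\eps$. Release $\theta_1$ if the noisy count is at
least $j'$ and $\theta_0$ otherwise, and use the score
$p_\theta(\mathtt1\mid c)$. At counts $0$ and $k$ we get $b_0=r^{j'}/(1+r)$
and $1-b_k=r^{j+1}/(1+r)$, so \eqref{eq:chain} holds with equality. Every
chain has $b_k\le g^{\circ k}(b_0)$, so the maximum over chains is also the
maximum over orbits.

Lastly, $\tanh(k\eps/2)=1-2/(1+e^{k\eps})$, and for $k\ge2$
\[
(1+e^{k\eps})-(e^{j\eps}+e^{j'\eps})=(e^{j\eps}-1)(e^{j'\eps}-1)>0.\qedhere
\]
\end{proof}

\section{Proofs for Theorem~\ref{thm:t2}}\label{app:c}

\subsection{Proof of part (i)}

For fixed $S_-$ and $z$, privacy gives
\begin{equation}\label{eq:point}
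\big(A(S_-)\,\phi_z,\ A(S_-\cup\{(c,z)\})\,\phi_z\big)\in R.
\end{equation}
Average over $S_-$ and $z\sim\pi$. The average lies in the closed convex set
$R$. Its second coordinate is $\Ext$, and its first is at most
$\kap_\pi(m)$ by \eqref{eq:list}. Since $g$ is nondecreasing,
$\Ext\le g(\kap_\pi(m))$. \qed

\subsection{Proof of part (ii)}

Fix $z$. Let $W_1$ and $W_0$ be uniform on the $m$-subsets that contain $z$
and that omit $z$, respectively. Then
\[
Q=W_\kap,\qquad P_z=W_{a+(1-a)\kap}=W_{g(\kap)}.
\]
These laws are $f$-close by Lemma~\ref{lem:coin}, so the planting rule is
$f$-DP. The protocol that lists the released set succeeds with probability
$g(\kap)$. \qed

\subsection{Proof of part (iii)}

\emph{The threshold.} Since $g$ is continuous and nondecreasing,
$g(\alpha)\le\tau$ holds exactly on $[0,\alpha^*]$, and
$\alpha^*\le\tau<1$. If $\kap_0\le\alpha^*$, part (i) gives safety. If
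$\kap_0>\alpha^*$, choose a rational $m/N<1$ in $(\alpha^*,\kap_0]$; part
(ii) gives $\Ext=g(m/N)>\tau$. If $\tau<g(0)$, part (ii) gives $\Ext>\tau$
at every baseline $1/N$ with $N\ge2$.

\emph{Pure DP.} By \eqref{eq:curves},
$\alpha^*=\max\{e^{-\eps}\tau,\,1-e^\eps(1-\tau)\}$. The first entry minus
the second is $(e^\eps-1)\big(1-\tau(1+e^{-\eps})\big)$, which yields the two
regimes. If $H_\infty\ge H^*$, then
$\kap_\pi(m)\le m2^{-H_\infty}\le e^{-\eps}\tau\le\alpha^*$, so the pair is
safe. For the uniform prior on $N$ points, the largest extraction rate is
$g(m/N)$ if $m<N$, by (i) and (ii), and is $1$ otherwise. Safety is
therefore equivalent to $m/N\le\alpha^*$, that is, to
$H_\infty\ge\log_2(m/\alpha^*)$.

\emph{Examples below $H^*$.} For the second regime take, as in \cite{cxy},
$\eps=1$, $\tau=0.9$, $m=1$ and $N=3$. Then $3<e/0.9=2^{H^*}$, while
$1/3<1-e/10=\alpha^*$. For the non-uniform claim, let $\pi_{w,N}$ have one
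atom of mass $w$ and $N$ atoms of mass $(1-w)/N$. As $N\to\infty$ its
baseline tends to $w$, while eventually $m2^{-H_\infty}=mw$. Any $m\ge2$ and
$e^{-\eps}\tau/m<w<e^{-\eps}\tau$ give the claim. \qed

\subsection{Proof of Proposition~\ref{prop:prior}}

\emph{Upper bound.} Average \eqref{eq:point} over $S_-$ alone, and call the
first coordinate $\alpha_z$. The success rate given $z$ is at most
$g(\alpha_z)$, and $\sum_z\alpha_z\le m$ by \eqref{eq:list}.

\emph{Attainment.} Given feasible $(\alpha_z)$, place disjoint half-open
intervals $I_z$ of lengths $\alpha_z$ in $[0,m)$. Draw $\xi$ uniformly from
$[0,1)$, and let $C$ be the set of those $z$ for which $I_z$ contains one of
$\xi,\xi+1,\dots,\xi+m-1$. Then $|C|\le m$. Each $I_z$ contains at most one
of these points, and contains $\alpha_z$ of them on average, so
$\Pr[z\in C]=\alpha_z$. Let $Q$ be the law of $C$.

For each $z$, let $W_1$ and $W_0$ be $Q$ conditioned on $z\in C$ and on
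$z\notin C$. If the event is null, use instead the point mass at $\{z\}$ or
at $\emptyset$, respectively. Then $Q=W_{\alpha_z}$, and we set
$P_z=W_{g(\alpha_z)}$. The planting rule is $f$-DP by Lemma~\ref{lem:coin},
and listing the released set gives $\Ext=\sum_z\pi(z)g(\alpha_z)$.

\emph{The example.} Under pure DP, $g(\tau)>\tau$, so we may choose
$\alpha^*<w<\tau$. Take $m=1$ and the prior $\pi_{w,N}$, whose baseline is
at least $w$. Using $g\le1$ on the atom of mass $w$ and
$g(\alpha)\le e^\eps\alpha$ on the others gives $\Ext\le w+e^\eps/N$, which
is at most $\tau$ for large $N$. \qed

\section{Proofs for Theorem~\ref{thm:t3}}\label{app:d}

\subsection{Proof of part (i)}

Draw independent uniform $k$-subsets $C_1,\dots,C_L$ of $V$. After $c$ and
any $t-1$ further tokens, let the model's next token be uniform on $C_t$.
Fix all other conditionals in advance. Let $Q$ be the law of this model, and
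use the planting rule with
\[
P_z=Q(\,\cdot\mid E_z),\qquad
E_z=\{z_t\in C_t\text{ for all }t\},\qquad Q(E_z)=(k/v)^L.
\]

\emph{Extraction.} Since $P_z\le(v/k)^LQ$, the list bound \eqref{eq:list}
gives
\[
\Ext=v^{-L}\sum_zP_z\phi_z\ \le\ k^{-L}\,Q\Big(\sum_z\phi_z\Big)\ \le\ mk^{-L}.
\]
This holds for a protocol that sees all the sets, so it also holds after
smoothing.

\emph{Memorization.} Let $F$ be the fraction of positions $t$ with
$z_t\in C_t$. It equals $1$ under $P_z$ and has mean $k/v$ under $Q$. Since
$h_{\mathrm{tf}}=F/k$, we get $\mem_{h_{\mathrm{tf}}}=\frac1k-\frac1v$.
After smoothing, a token outside $C_t$ has probability $v^{-2}$, and a token
inside has probability $p=(1-1/v)/k+v^{-2}\ge1/(2k)$. Hence
$h_{\log}=\lambda F$ with $\lambda=1+\log p/(2\log v)\in[0,1]$, and
$\mem_{h_{\log}}=\lambda(1-k/v)\to1$. \qed

\begin{remark}[the original tree]\label{rem:tree}
In \cite{cxy}, $Q$ places an independent $k$-set at every prefix, and $P_z$
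is again $Q(\,\cdot\mid E_z)$, with $C_t$ read as the set at $c\,z_{<t}$.
The proof above applies to it unchanged. For either construction, the pair
$(z,\theta)$ has probability $k^{-L}Q(\theta)\mathbf1\{\theta\in E_z\}$, and
each $\theta$ in the support of $Q$ lies in $E_z$ for exactly $k^L$ strings
$z$. So the model has marginal law $Q$, and the posterior is uniform on
those strings. This recovers the camouflage properties in
\cite[Lemma~D.1]{cxy}.
\end{remark}

\subsection{Proof of parts (ii) and (iii)}

Fix a model $B$ and a token $\rho$ other than the first token of $c$. Let
$B_z$ agree with $B$, except that it emits $z_t$ with probability one after
$\rho\,z_{<t}$ for each $t\le L$. Use the planting rule with $Q$ and $P_z$
the point masses at $B$ and $B_z$. Greedy decoding from $\rho$ returns $z$,
so $\Ext=1$ with one guess. No prefix of $(c,z)$ begins with $\rho$, so
every local score of this target takes the same value on $B_z$ and $B$, and
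$\mem_h=0$. This proves (ii).

In (i), memorization is a positive constant independent of $L$, and its
ratio to $\Ext$ is at least $(\frac1k-\frac1v)k^L/m$. In (ii), $|\mem_h|$
and $\Ext$ take the extreme values $0$ and $1$. This proves (iii). \qed

\end{document}
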